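# Heuristic Width Can Be Linear in Bayesian Networks of Constant Induced Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct Bayesian networks with $n$ nodes and induced width at most 36 on which the minimum degree heuristic returns width $\Omega(n)$, however ties are broken. The same holds for minimum fill at induced width at most 99. We then study uniformly random connected networks of induced width at most $k$, for fixed $k$. With high probability, minimum degree returns width $\Theta(\log n)$ if $k\ge36$, and minimum fill returns width between $\Omega(\log n)$ and $O(\log^2 n)$ if $k\ge99$. Consequences for network generation and sparse matrix factorization are discussed.

## 1 INTRODUCTION

Exact inference in a Bayesian network is considered tractable when the induced width is small. An inference program, however, seldom knows an optimal elimination ordering. It usually builds one greedily, by the minimum degree, minimum weight or minimum fill heuristic, and pays for the width of that ordering. These heuristics do very well in experiments [5, 11], and minimum degree has long been a standard tool for sparse linear systems [8]. What does a small induced width guarantee about the width they return?

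The question is central to the work of Ide, Cozman and Ramos [10]. They set out to generate networks uniformly under a bound on induced width, so that algorithms could be studied on average. As induced width is NP-hard to compute, their program bounds the *heuristic width* instead. One would therefore like to know how far apart the two widths can be, and how far apart they are on a typical network.

It is well known that the heuristics can be far from optimal; Gogate and Dechter [9], for example, remark that the widths returned can be exponentially worse than the optimum. The closest theorem we know is due to Berman and Schnitger [4]. On a torus with $n$ nodes, they give one way of breaking ties under which minimum degree adds about $n^{\log_3 4}$ edges, while $O(n\log n)$ suffice. The torus has induced width of order $\sqrt n$. Their result thus leaves room for a guarantee at bounded induced width, or under a good choice of ties.

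We show that no such guarantee exists. At induced width at most 36 for minimum degree, and at most 99 for minimum fill, *every* run can be forced to have width linear in $n$. The worst-case approximation ratio of both heuristics is therefore $\Theta(n)$, the same order as for an arbitrary ordering. Removing redundant fill edges afterwards does not help. At a larger constant width, the result covers every score that is increasing in degree and fill.

Typical networks behave much better. Take the distribution sought in [10], with the bound $k$ on induced width as the only constraint. For fixed $k\ge36$ we prove that minimum degree returns width $\Theta(\log n)$ with high probability. So the heuristic typically gives polynomial-time inference when variables have boundedly many values. Yet any constant bound on its width excludes all but an exponentially small fraction of these networks.

This second result needs some information on the number and shape of the networks. For undirected graphs of bounded treewidth there are growth estimates [2] and exact counting algorithms [16], and the chordal ones have been counted asymptotically [6]. We derive what we need for directed graphs from scratch.

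Section 2 fixes terminology. Section 3 contains the worst-case construction. Section 4 treats random networks and applications.

## 2 BASIC CONCEPTS

The facts on elimination used here can be found in [5] and [15].

Only the directed acyclic graph (*DAG*) of a network matters to us. Paths and connectivity ignore directions. The *family* of a node consists of the node and its parents. The *moral graph* is the undirected graph obtained by making every family a clique. A *block* of a graph is a maximal connected subgraph without a cut node.

To *eliminate* a node is to make its neighbors pairwise adjacent and then delete it. We write $\deg(v)$ for the number of neighbors of $v$ in the current graph, and $\mathrm{fill}(v)$ for the number of nonadjacent pairs among them. After a set $S$ is eliminated, two remaining nodes are adjacent exactly when the original graph joins them by a path with all inner nodes in $S$.

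The *width* of an elimination ordering is the largest degree of a node at the moment it is eliminated. The *induced graph* of the ordering consists of the original graph and all added edges; it is chordal. The *induced width* of a network is the least width of an ordering of its moral graph. It equals the treewidth of that graph.

A *minimum degree* ordering always eliminates a node of least degree. A *minimum fill* ordering always eliminates a node of least fill. The *minimum weight* heuristic, used in [10], minimizes the size of the table created. It coincides with minimum degree when all variables have the same number of values.

Our lower bounds only use comparisons between neighbors. We consider three *rules*. Each requires that, when $v$ is eliminated, every current neighbor $u$ of $v$ satisfies the stated condition:

- **Rule D:** $\deg(v)\le\deg(u)$.
- **Rule F:** $\mathrm{fill}(v)\le\mathrm{fill}(u)$.
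- **Rule M$_C$**, for a constant $C\ge1$: $\deg(v)\le\deg(u)$ or $\mathrm{fill}(v)\le C\,\mathrm{fill}(u)$.

Minimum degree orderings obey D, and minimum fill orderings obey F. Rule M$_1$ is obeyed by any heuristic that minimizes a score which drops whenever degree and fill both drop. The score may even change from step to step. Rule M$_C$ also allows any choice whose fill is within a factor $C$ of the minimum.

## 3 GENERATING HARD NETWORKS

The networks of this section are dynamic Bayesian networks, built by Procedure Chains (Figure 1). Several Markov chains run in parallel, and each is driven by two sequences of inputs.

```
Procedure Chains
Input: A connected simple r-regular graph Γ with p vertices
       and q edges, and an integer m ≥ 2.
Output: A connected DAG B(Γ,m) with (p+q)m + q nodes.
01. For each vertex i of Γ and t = 1,...,m, create an input X(i,t).
02. For each edge ij of Γ and t = 0,...,m, create a chain node Y(ij,t).
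03. For t ≥ 1, give Y(ij,t) the parents Y(ij,t-1), X(i,t), X(j,t).
```

**Figure 1.** Construction of the hard networks.

A good ordering sweeps through time. A greedy ordering prefers chain nodes, because a chain node lies in at most two of the cliques described below, while an input lies in $r$ of them. We will see that this preference lasts until whole chains have disappeared.

**Theorem 1** *The induced width of $B(\Gamma,m)$ is at most $p+q$.*

*Proof.* For $t=1,\dots,m$, eliminate the chain nodes of time $t-1$ and then the inputs of time $t$. Finish with the chain nodes of time $m$. When a node is eliminated in round $t$, its neighbors are inputs of time $t$ and at most one node of each chain. QED

We pair each rule with a graph $\Gamma$ and with constants $c$ and $\kappa=c^2+2c$:

| Rule | $c$ | $\kappa$ | $\Gamma$ | $r$ | $p+q$ |
|---|---|---|---|---|---|
| D | 1 | 3 | $K_8$ | 7 | 36 |
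| F | 2 | 8 | $K_{9,9}$ | 9 | 99 |
| M$_C$ | $3C$ | $9C^2+6C$ | $K_{r,r}$ | $\lceil2\kappa\rceil+1$ | $r^2+2r$ |

Fix a row of the table. A *host* is a graph $G$ that consists of the moral graph of $B(\Gamma,m)$ and, possibly, another graph sharing exactly one node with it, that node being an input. Hosts will be needed in Section 4. Fix an ordering of a host that obeys the rule.

Consider the period before the first input is eliminated. Call $Y(ij,t)$ *inner* if $0<t<m$, and place it between times $t$ and $t+1$. The remaining inner nodes of chain $ij$ cut $\{1,\dots,m\}$ into intervals, which we call its *segments*. For a segment $I=[s,t]$, let $K(ij,I)$ consist of

- the $2|I|$ inputs with index $i$ or $j$ and time in $I$, and
- whichever of $Y(ij,s-1)$ and $Y(ij,t)$ remain.

Throughout this period, the current graph restricted to $B(\Gamma,m)$ is the union of the cliques $K(ij,I)$. This is true at the start, when all segments have length one. An end node of a chain lies in a single clique, so its elimination adds no edge. An inner node lies in two cliques, and its elimination merges their segments. Eliminations elsewhere in the host add no edge within $B(\Gamma,m)$, and only the shared input has neighbors outside it.

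In particular, an inner node $u$ between segments of lengths $a$ and $b$ has
$$\deg(u)\le2a+2b+2,\qquad \mathrm{fill}(u)\le(2a+1)(2b+1).\tag{1}$$

The next two lemmas show that a greedy rule keeps adjacent segments comparable in length.

**Lemma 1** *Suppose no input has been eliminated, and let $L,I,J$ be consecutive segments of a chain, read in either direction. If the rule allows the elimination of the node between $I$ and $J$, then $|J|\le c|L|$.*

*Proof.* Let $v$ be that node, and let $u$ be the node between $L$ and $I$. They are neighbors. We have $\deg(v)\ge2|I|+2|J|+1$. By (1) and integrality, $\deg(v)\le\deg(u)$ implies $|J|\le|L|$.

Let the chain be $ij$. An input of index $i$ and an input of index $j$ can share a clique only in this chain. So they are nonadjacent if one has its time in $I$ and the other in $J$. Also, $u$ is adjacent to none of the $2|J|$ inputs in $K(ij,J)$. Hence $\mathrm{fill}(v)\ge2|J|(|I|+1)$.

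By (1), $\mathrm{fill}(u)<2(2|L|+1)(|I|+1)$. Thus $\mathrm{fill}(v)\le C\,\mathrm{fill}(u)$ implies $|J|<C(2|L|+1)$. This gives $|J|\le2|L|$ when $C=1$, and $|J|\le3C|L|$ in general. QED

**Lemma 2** *Until the first input is eliminated, any two adjacent segments $I,J$ of a chain satisfy $|J|\le\kappa|I|$.*

*Proof.* Let $u$ be the node between them. The segment on the $J$ side of $u$ began with length one, and grew by absorbing segments at its far end. At each absorption, the segment on the other side of $u$ was contained in $I$. By Lemma 1, every absorbed segment had length at most $c|I|$. If there was at most one absorption, then $|J|\le1+c|I|\le\kappa|I|$.

Otherwise write $J=J_0\cup A\cup A'$, where $A$ and then $A'$ were the last two segments absorbed. When $J_0$ merged with $A$, the segment beyond $A$ was contained in $A'$. Lemma 1, read in the opposite direction, gives $|J_0|\le c|A'|\le c^2|I|$. Therefore $|J|\le(c^2+2c)|I|$. QED

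**Theorem 2** *Every ordering of a host $G$ that obeys the rule has width at least $(r+1)m-1$. Moreover, every chordal graph that contains $G$ and is contained in the induced graph of the ordering has a clique of size $m$.*

*Proof.* Let $x=X(i,t)$ be the first input eliminated, and look at the graph just before that step. For each of the $r$ neighbors $j$ of $i$ in $\Gamma$, let $I_j$ be the segment of chain $ij$ containing $t$. Let $\ell$ be the least of their lengths. We claim that $\ell=m$.

Suppose $\ell<m$. Let $A_j$ be $K(ij,I_j)$ without its inputs of index $i$. Either $I_j$ has an inner node at one end, or $|I_j|=m$. In both cases $|A_j|\ge\ell+1$. The sets $A_j$ are disjoint and consist of neighbors of $x$. In addition, $x$ has at least $\ell-1$ neighbors of index $i$. So
$$\deg(x)\ge(r+1)\ell+r-1.$$
A clique meeting both $A_j$ and $A_{j'}$, for $j\ne j'$, would have to belong to a chain $jj'$. If $\Gamma$ is bipartite, there is no such chain, and then
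$$\mathrm{fill}(x)\ge\binom r2(\ell+1)^2.$$

Now take an inner node $u$ at an end of a shortest segment $I_j$. It is a neighbor of $x$. By Lemma 2 and (1),
$$\deg(u)\le(2\kappa+2)\ell+2,\qquad \mathrm{fill}(u)<4\kappa(\ell+1)^2.$$
For rules D and M$_C$ we have $r\ge2\kappa+1\ge7$, so $\deg(x)>\deg(u)$. For rule F we have $\binom r2=36>32=4\kappa$, so $\mathrm{fill}(x)>\mathrm{fill}(u)$. For rule M$_C$ we have $\binom r2\ge\kappa(2\kappa+1)\ge4C\kappa$, so $\mathrm{fill}(x)>C\,\mathrm{fill}(u)$. In each case the rule forbids the elimination of $x$. This proves the claim.

Consequently $x$ is adjacent to all other inputs whose index is $i$ or a neighbor of $i$. There are $(r+1)m-1$ of them.

For the second statement, let $P$ and $P'$ be the sets of inner nodes of two chains $ij$ and $ij'$. Both were eliminated before any input, so the induced graph has no edge between them. Both are connected in $G$, and every input of index $i$ has a neighbor in each. Suppose two such inputs were nonadjacent in the chordal graph. A shortest path joining them through $P$ and a shortest one through $P'$ would form a chordless cycle of length at least four. So these $m$ inputs form a clique. QED

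Theorems 1 and 2 combine into the main result.

**Theorem 3** *For every $m\ge2$ there are connected networks, with at most three parents per node, as follows.*

*(a) One has $36m+28$ nodes and induced width at most 36, and all its minimum degree orderings have width at least $8m-1$.*

*(b) One has $99m+81$ nodes and induced width at most 99, and all its minimum fill orderings have width at least $10m-1$.*

*(c) For each $C\ge1$, one has $O(C^4m)$ nodes and induced width $O(C^4)$, and all its orderings that obey M$_C$ have width at least $m$.*

## 4 RANDOM NETWORKS AND APPLICATIONS

Fix $k\ge2$. In this section, a *network* is a connected labelled DAG of induced width at most $k$. A *random network* is drawn uniformly from the $N_n$ networks on $\{1,\dots,n\}$. Constants may depend on $k$.

For the upper bounds, we show that the heuristics are controlled by the largest block, and that blocks of random networks are small. For the lower bounds, we find a hard network of logarithmic size inside a random one.

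**Lemma 3** *Let $G$ be a connected graph whose blocks have at most $b$ nodes, where $b\ge2$. Then minimum degree orderings of $G$ have width at most $b-1$, and minimum fill orderings have width at most $b^2$.*

*Proof.* Let $S$ be the set eliminated so far. For a component $E$ of $G[S]$, let $\partial E$ be its set of neighbors in $G$. It is a clique of the current graph. It was also the neighborhood of the last node of $E$ when that node was eliminated. We claim that some remaining node has degree at most $b-1$, or has a set $\partial E$ as its closed neighborhood.

Root $G$ at any node. The claim is trivial if only the root remains. Otherwise, call the node of a block nearest to the root its *top*. Among the blocks with a remaining node other than the top, take a deepest one, $Q$. Let $v_0$ be its top, and let $Z$ be the set of remaining nodes in $Q-v_0$.

Any path from $Z$ to a remaining node outside $Q$ passes through $v_0$. If $v_0\notin S$, the nodes of $Z$ therefore have all their neighbors in $Q$. If $v_0$ lies in a component $E$ of $G[S]$, the same holds for every node of $Z\setminus\partial E$. Finally, if $Z\subseteq\partial E$, each node of $Z$ has closed neighborhood $\partial E$. This proves the claim.

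For minimum degree, induction on the steps gives $|\partial E|\le b-1$ for all $E$. By the claim, the next node also has degree at most $b-1$.

For minimum fill, the claim shows that each eliminated node has fill at most $\binom{b-1}2$. Next, two nonadjacent nodes $y,z$ of the current graph have at most $b$ common neighbors. To see this, enlarge each of $y,z$ by the components of $G[S]$ adjacent to it. This gives two disjoint connected sets, and every common neighbor is adjacent in $G$ to both. So any two common neighbors lie on a cycle of $G$. As blocks are arranged in a tree, all of them lie in one block.

Suppose the eliminated node $v$ has nonadjacent neighbors $y,z$. Each other neighbor of $v$ is adjacent to both or contributes a missing edge. Hence $\deg(v)\le\mathrm{fill}(v)+b\le\binom{b-1}2+b$.

Suppose instead that the closed neighborhood of $v$ is a clique $K$. If $K$ is a clique of $G$, then $|K|\le b$. Otherwise, let $v'$ be the node whose elimination completed $K$, by adding an edge $yz$ among others. The nodes of $K$ not adjacent to $v'$ were already common neighbors of $y$ and $z$, as was $v'$. Thus $|K|\le\deg(v')+b-1\le\binom{b-1}2+2b-1\le b^2$. QED

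To bound the blocks we use exponential generating functions. The *weight at $x$* of a class of labelled structures is the sum of $x^n/n!$ over all $n$ and all its members on $\{1,\dots,n\}$. Weights multiply when structures on disjoint label sets are combined. Let
$$R(x)=\sum_n nN_n\frac{x^n}{n!}$$
be the weight of networks with a distinguished *root*, and let $\rho$ be its radius of convergence. Directed paths give $N_n\ge n!$, so $\rho\le1$. For $n>k$, each moral graph lies in one of the $\binom nk(k(n-k)+1)^{n-k-2}$ labelled $k$-trees [3], and these have at most $kn$ edges. So $N_n\le n!\,2^{O(n)}$ and $\rho>0$.

A *link* is a node with no children and exactly two parents whose deletion disconnects the DAG. The two resulting components are its *sides*, and both are networks. The link *separates* two nodes if they lie on different sides. In the moral graph, a link and its parents form a block. Since $k\ge2$, joining two disjoint networks by a new link, with one arbitrary parent in each, gives a network.

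**Lemma 4** *Let $\chi(x)$ be the weight of triples $(D,a,b)$, where $D$ is a network and $a,b$ are nodes, possibly equal, that no link separates. Then $R(\rho)\le\chi(\rho)\le1/\rho$.*

*Proof.* The triples with $a=b$ give the first inequality. For the second, take $j$ triples $(D_i,a_i,b_i)$ and join each $b_i$ to $a_{i+1}$ by a new link. The links that separate $a_1$ from $b_j$ are exactly the new ones. So the triples can be recovered from the resulting network and these two nodes. For $x<\rho$ and all $j$,
$$x^{j-1}\chi(x)^j\le\sum_n n^2N_n\frac{x^n}{n!}<\infty.$$
Hence $x\chi(x)\le1$. Let $x$ increase to $\rho$. QED

The *core* of a rooted network $(D,o)$ is the set of nodes reachable from $o$ by paths that contain no link, except possibly $o$. No link other than $o$ separates two nodes of the core.

A block of the moral graph with at least four nodes lies on one side of every link. A simple path of the DAG between two of its nodes therefore contains no link. So such a block is contained in the core whenever it contains $o$.

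The proof of the next lemma borrows the idea of the tree-graph inequality of Aizenman and Newman [1]: a bound for two marked nodes yields a bound for any number of them.

**Lemma 5** *There is $\delta>0$ such that*
$$\sum_{(D,o)}(1+\delta)^{|\mathrm{core}(D,o)|}\,\frac{\rho^{|D|}}{|D|!}<\infty.$$

*Proof.* Consider triples $(D,o,M)$, where $M$ is a set of $t$ core nodes containing $o$. We show that their weight at $\rho$ is at most $K^t$, for a constant $K$. Multiplying by $\delta^{t-1}$ with $\delta=1/(2K)$ and summing over $t$ then proves the lemma. The finitely many networks with at most $k$ nodes can be ignored.

*Cutting.* Extend the moral graph to a $k$-tree. Its $(k+1)$-cliques and $k$-cliques, joined by inclusion, form a tree decomposition. Replace each $k$-clique by a path of copies, one for each of its neighbors. The tree now has maximum degree at most $k+1$, and adjacent bags share exactly $k$ nodes. Assign each family of $D$ to one bag containing it.

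For each node of $M$ choose a bag containing it. Call a bag *special* if it is chosen, or if it is a branching point of the smallest subtree containing the chosen bags. There are at most $2t$ special bags. Deleting them leaves at most $2t(k+1)$ subtrees, called *pieces*. Each piece is adjacent to one or two special bags. In the second case there is a chosen bag on each side of the piece.

Let $P$ be a piece, and let $S_1,S_2$ be the $k$-sets it shares with its adjacent special bags. Define a DAG $D_P$ on the nodes in the bags of $P$, keeping the arcs into $v$ exactly when the family of $v$ is assigned to $P$. Add a node $a$ with parent set $S_1$ and a node $b$ with parent set $S_2$. If there is only one adjacent special bag, take $S_2=S_1$ and $b=a$. Adding the bags $S_1\cup\{a\}$ and $S_2\cup\{b\}$ to $P$ shows that $D_P$ has induced width at most $k$.

*Each triple $(D_P,a,b)$ is counted by $\chi$.* Map each node of $D$ that appears in $P$ to itself. Map every other node to $a$ or $b$, according to its side of $P$. An arc of $D$ either belongs to $D_P$, or has both ends mapped into $S_1\cup\{a\}$, or has both ends mapped into $S_2\cup\{b\}$. So a path in $D$ yields a walk in $D_P$ that uses only $a$, $b$ and images of nodes of the path. In particular, $D_P$ is connected.

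Suppose a link $w$ of $D_P$ separates $a$ from $b$. Since $w$ has no children, it is outside $S_1\cup S_2$, and so it appears only in bags of $P$. Thus $w\notin M$, and $w$ has the same two parents and no children in $D$. Take $u,v\in M$ from chosen bags on opposite sides of $P$. A path from $u$ to $v$ in $D-w$ would yield a walk from $a$ to $b$ in $D_P-w$. So $w$ is a link of $D$, different from $o$, that separates two core nodes. This is impossible.

*Counting.* Order the nodes within each special bag, and record the following *scheme*:

- the tree obtained by contracting each piece to a point;
- for each special bag, its size, the positions occupied by $M$ and $o$, and the arcs of the families assigned to it;
- for each piece, the positions of $S_1$ and $S_2$ in the adjacent special bags;
- for special bags that are adjacent, directly or through a piece, which positions hold equal nodes.

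The tree has $O(t)$ vertices, and each vertex or edge carries a bounded amount of data. So there are $2^{O(t)}$ schemes.

The bags containing a given node form a subtree. Hence the scheme determines all equalities between positions, and it arranges the union $U$ of the special bags in a list. The labels of this list contribute weight $\rho^{|U|}\le1$.

Every other node belongs to exactly one piece. To recover $(D,o,M)$, it remains to give each $D_P$, with the nodes of $S_1\cup S_2\cup\{a,b\}$ numbered but unlabelled. Labelling these nodes multiplies weight by at least $\rho^{2k+2}$. Forgetting their numbering, while keeping $a$ and $b$ marked, is at most $(2k)!$-to-one. So each piece contributes at most $(2k)!\,\rho^{-2k-2}\chi(\rho)$, which is finite by Lemma 4. With $O(t)$ pieces, the total weight is $2^{O(t)}$. QED

We turn weights into probabilities in the way that is customary for tree-like graph classes [7, 14].

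**Lemma 6** *There is $\alpha>0$ such that $N_n\rho^n/n!\sim\alpha n^{-5/2}$.*

*Proof.* A rooted network consists of the rooted network $(H,o)$ on its core, together with links that join nodes of $H$ to the roots of further networks. Conversely, attach links and arbitrary rooted networks in this way to any $(H,o)$. The result has core $H$ exactly when every link of $H$ other than $o$ receives a child.

Let $\lambda$ be the number of links of $H$ other than $o$. A link together with the network beyond it has weight $z(x)=xR(x)$. Therefore $z(x)=\Phi(x,z(x))$, where
$$\Phi(x,z)=x\sum_{(H,o)}\frac{(xe^z)^{|H|-\lambda}\,\bigl(x(e^z-1)\bigr)^{\lambda}}{|H|!}.$$

By Lemma 4, $z_0=z(\rho)$ is finite, and $\Phi(\rho,z_0)=z_0$. By Lemma 5, the sum at $(\rho,z_0)$ stays finite when each term is multiplied by $(1+\delta)^{|H|}$. So $\Phi$ converges at a point with both coordinates larger than those of $(\rho,z_0)$. Furthermore, $\Phi_z(\rho,z_0)=1$. Otherwise the implicit function theorem would continue $z(x)$ analytically through $\rho$, contrary to Pringsheim's theorem.

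We now use the smooth implicit-function theorem [7, Theorem VII.3], in the following form. Suppose $\Phi$ has nonnegative coefficients, vanishes at $x=0$, and is nonlinear in $z$. Suppose $\Phi=z$ and $\Phi_z=1$ at a positive point $(\rho,z_0)$ inside a polydisc of convergence. If the solution $z(x)$ is aperiodic, its coefficients are asymptotic to a positive constant times $n^{-3/2}\rho^{-n}$.

Here the coefficient of $x^{n+1}$ is $nN_n/n!$. It is positive for all $n\ge1$, so $z(x)$ is aperiodic and the lemma follows. QED

**Theorem 4** *For each $k\ge2$ there is $A$ such that a random network has the following property with probability $1-O(1/n)$. All its minimum degree orderings have width at most $A\log n$, and all its minimum fill orderings have width at most $(A\log n)^2$.*

*Proof.* A network with a block of at least $b\ge4$ nodes can be rooted so that its core has at least $b$ nodes. By Lemma 5, these networks have weight $O((1+\delta)^{-b})$ at $\rho$. By Lemma 6, their probability is $O(n^{5/2}(1+\delta)^{-b})$. Take $b=\lfloor A\log n\rfloor$ with $A$ large, and apply Lemma 3. QED

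For the lower bound we adapt the pendant-copy argument of McDiarmid, Steger and Welsh [13].

**Theorem 5** *Consider rule D with $k\ge36$, or rule F with $k\ge99$. There is $\beta>0$ such that, uniformly in $m\ge2$, the probability that a random network has an ordering that obeys the rule and has width less than $m$ is*
$$O(n^{3/2})\exp\bigl(-ne^{-\beta m}/2\bigr).$$

*Proof.* Let $B=B(\Gamma,m)$ be the hard network for the rule, rooted at an input, and let $g$ be its number of nodes. It has induced width at most $k$ by Theorem 1. A *copy* is a link together with one of its sides, such that this side, rooted at the parent of the link, is isomorphic to $B$. If a network has a copy, its moral graph is a host and Theorem 2 applies. So it suffices to bound the probability $\pi_n$ of having no copy.

An automorphism of $B$ permutes the $q$ chains and is determined by this permutation. The weight $\omega$ of one copy at $\rho$ therefore satisfies
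$$1\ge\omega\ge\rho^{g+1}/q!\ge e^{-\beta m}$$
for a suitable $\beta$.

Take a rooted network on $n$ nodes with no copy, choose any subset of its nodes, and attach a new copy to each chosen node. We claim that the new copies are the only copies that avoid the root. Consider a link among the old nodes. A side of it with $g$ nodes is too small to contain a new copy, so it was already a side in the old network. Consider next a link inside one of the attached networks $B$. Its side away from the root has fewer than $g$ nodes. This proves the claim.

The construction can thus be reversed, and
$$\pi_n\cdot nN_n\frac{\rho^n}{n!}\,(1+\omega)^n\le R(\rho).$$
Lemmas 4 and 6 give $\pi_n=O(n^{3/2})(1+\omega)^{-n}$. Finally, $1+\omega\ge e^{\omega/2}$. QED

Taking $m=\lfloor(\log n)/(2\beta)\rfloor$ and adding Theorem 4, we reach the average-case result.

**Theorem 6** *Fix $k$, and draw uniformly a connected DAG on $n$ labelled nodes with induced width at most $k$. The following hold with probability $1-O(1/n)$. If $k\ge36$, every minimum degree ordering has width $\Theta(\log n)$. If $k\ge99$, every minimum fill ordering has width $\Omega(\log n)$ and $O(\log^2n)$.*

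We close the section with three applications.

The first concerns inference. With binary variables, the networks of Theorem 3(a,b) admit inference in time linear in $n$. Variable elimination along the corresponding greedy ordering builds a table with $2^{\Omega(n)}$ entries. For instance, $B(K_8,100)$ has 3628 nodes and induced width at most 36, but every minimum degree or minimum weight run has width at least 799. Repeated runs with random ties cannot improve this. On random networks with fixed $k\ge2$ and boundedly many values per variable, Theorem 4 shows that minimum degree gives polynomial-time inference with high probability.

The second concerns network generation. Let $k\ge36$, and let all variables have the same number of values. By Theorem 5, for any constant $W$, only a fraction $e^{-\Omega(n)}$ of the networks of induced width at most $k$ have a minimum weight ordering of width at most $W$. Consider a generator that enforces such a bound, as the program of [10] does. Its output is at total variation distance $1-e^{-\Omega(n)}$ from the uniform distribution on networks of induced width at most $k$, however long it runs. To retain most of these networks, a bound of order $\log n$ on heuristic width is necessary and sufficient.

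The third concerns sparse matrices. Take a symmetric positive definite matrix whose graph is the moral graph of $B(K_8,m)$. When nodes are listed by time, its bandwidth is less than 72, so Cholesky factorization takes $O(n)$ operations. Under every minimum degree ordering, the induced graph contains a clique on $8m$ nodes. The factor then has $\Omega(n^2)$ structurally nonzero entries, and the standard factorization takes $\Omega(n^3)$ operations. These are the orders of magnitude for a dense matrix.

## 5 CONCLUSION

A constant bound on induced width does not in general keep the usual greedy heuristics from returning linear width. The failure occurs in simple dynamic networks with at most three parents per node, and it survives any breaking of ties and any removal of redundant fill edges. A worst-case guarantee has to come from other methods, such as the approximation algorithm of Korhonen [12]. On uniformly random networks of fixed induced width $k\ge36$, the width returned by minimum degree has order exactly $\log n$.

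Some questions remain. We do not claim that the constants 36 and 99 are the smallest possible. Minimum degree is exact for $k\le2$, since eliminating a node of degree at most two produces a minor, but our lower bounds do not cover $3\le k\le35$. For minimum fill on random networks, we have not closed the gap between $\log n$ and $\log^2n$. Finally, the results on random networks are asymptotic, with constants that depend on $k$, and they do not include additional constraints on node degree or on the number of arcs.

## REFERENCES

[1] M. Aizenman and C. M. Newman, 'Tree graph inequalities and critical behavior in percolation models', *Journal of Statistical Physics*, **36**, 107–143, (1984).

[2] J. Baste, M. Noy, and I. Sau, 'The number of labeled graphs of bounded treewidth', arXiv:1604.07273, (2016).

[3] L. W. Beineke and R. E. Pippert, 'The number of labeled k-dimensional trees', *Journal of Combinatorial Theory*, **6**, 200–205, (1969).

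[4] P. Berman and G. Schnitger, 'On the performance of the minimum degree ordering for Gaussian elimination', *SIAM Journal on Matrix Analysis and Applications*, **11**(1), 83–88, (1990).

[5] H. L. Bodlaender and A. M. C. A. Koster, 'Treewidth computations I. Upper bounds', *Information and Computation*, **208**(3), 259–275, (2010).

[6] J. Castellví, M. Drmota, M. Noy, and C. Requilé, 'Chordal graphs with bounded tree-width', arXiv:2301.00194, (2023).

[7] P. Flajolet and R. Sedgewick, *Analytic Combinatorics*, Cambridge University Press, 2009.

[8] A. George and J. W. H. Liu, 'The evolution of the minimum degree ordering algorithm', *SIAM Review*, **31**(1), 1–19, (1989).

[9] V. Gogate and R. Dechter, 'A complete anytime algorithm for treewidth', in *Conf. on Uncertainty in Artificial Intelligence*, (2004).

[10] J. S. Ide, F. G. Cozman, and F. T. Ramos, 'Generating random Bayesian networks with constraints on induced width', in *European Conf. on Artificial Intelligence*, (2004).

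[11] U. Kjærulff, 'Triangulation of graphs: algorithms giving small total state space', Technical Report R-90-09, Aalborg University, (1990).

[12] T. Korhonen, 'A single-exponential time 2-approximation algorithm for treewidth', in *IEEE Symp. on Foundations of Computer Science*, (2021).

[13] C. McDiarmid, A. Steger, and D. J. A. Welsh, 'Random planar graphs', *Journal of Combinatorial Theory, Series B*, **93**, 187–205, (2005).

[14] K. Panagiotou and A. Steger, 'Maximal biconnected subgraphs of random planar graphs', *ACM Transactions on Algorithms*, **6**(2), (2010).

[15] D. J. Rose, R. E. Tarjan, and G. S. Lueker, 'Algorithmic aspects of vertex elimination on graphs', *SIAM Journal on Computing*, **5**(2), 266–283, (1976).

[16] K. Zou, Y. Wang, Y. Chang, Y. Wang, and O. Kuželka, 'Exact counting and sampling of labeled graphs of bounded treewidth with MSO properties', arXiv:2612.00871, (2026).
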